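# Minimax Learn-Then-Differentiate Estimation for Compositional Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** Learn-then-differentiate (LTD) methods estimate derivatives by differentiating a fitted surface. We determine the best possible accuracy when the target is a composition of Hölder functions along a fixed directed acyclic graph. Let node $v$ have smoothness $\beta_v$ and receive $t_v$ independent inputs. For derivatives of order $1\le r<\min_v\beta_v$ and Gaussian noise, the minimax $L_2$ error is, up to constants,
$$\max_v\, n^{-(\beta_v-r)/(2\beta_v+t_v^*)},\qquad t_v^*=\max\Big\{t_v,\ \max_{u\text{ upstream of }v}t_u/\beta_u\Big\}.$$
Unlike the surface rate, this rate depends on the order of composition. Interpolation from the surface rate recovers its exponent exactly when some least smooth node is also hardest to fit. A single LTD estimator attains the rate under a uniform random design, given only an upper bound on smoothness and a tail bound on the outputs. No sequential design improves the rate. A version built from ReLU networks loses at most a logarithmic factor. The estimators are defined by exhaustive search.

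## 1. Introduction

When a simulator is a black box, its sensitivities must be inferred from noisy outputs. A common approach is to fit a surrogate offline and differentiate it when a gradient is needed. Lin, Zhang and Hong (2026) call this learn-then-differentiate (LTD) and ask how statistically efficient it is. Their answer, which has a precursor in Yatracos (1989), is a transfer principle. If the target and the surrogate have bounded derivatives of order $b$, a surface error $\varepsilon$ implies an error $O(\varepsilon^{1-r/b})$ in the derivatives of order $r$. On a Hölder ball this gives the optimal rate of Stone (1982).

That rate deteriorates quickly with dimension. The main statistical argument for deep learners is that they exploit compositional structure, in which the target is assembled from simpler functions. Estimation of the *values* of such targets is well understood (Horowitz and Mammen 2007, Baraud and Birgé 2014, Bauer and Kohler 2019, Schmidt-Hieber 2020, Kohler and Langer 2021).

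Less is known about their derivatives. Rates are available for sums of equally smooth components (Stone 1985, Lin et al. 2026). Derivative guarantees for neural networks cover unstructured smoothness classes (Lin et al. 2026, Xu and Yang 2026) and shallow-network classes (Li and Lu 2024). To our knowledge, the minimax derivative rate for general compositions has not been determined, and the best general bound comes from applying the transfer principle to the surface rate.

Two questions follow. *How accurately can the derivatives of a composition be estimated?* And *can one fitted surface achieve that accuracy without knowing the composition?* We answer both in $L_2$, for every fixed graph whose nodes are smoother than the derivative sought. The contributions are as follows.

1. *A scale-by-scale convergence principle.* We fit one model per frequency band and add the fitted bands. The derivative error is bounded by a weighted sum of the fitting errors in the bands. The models need not be differentiable (Theorem 1).

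2. *The minimax rate.* We prove the rate in the abstract, with no logarithmic gap (Theorem 2). The upper bound allows sub-exponential outputs. The lower bound uses Gaussian noise and allows sequential designs.

3. *A new effective dimension.* A node can inherit the dimension $t_u/\beta_u$ from a node upstream. A composition can therefore be harder to differentiate than each of its nodes.

4. *The exact reach of the transfer principle.* Its exponent is optimal if and only if some node both minimizes $\beta_v$ and maximizes $t_v/\beta_v$ (Proposition 1).

5. *Adaptation.* Given bounds on the smoothness and the output tails, the same surrogate is rate optimal for all graphs and all admissible orders $r\ge1$. ReLU networks can serve as the models at a logarithmic cost (Corollary 1).

Section 2 sets up the model and examines the transfer principle. Section 3 introduces the estimator and its convergence principle. Section 4 proves the minimax theorem. Section 5 gives examples, and Section 6 concludes.

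## 2. Foundations

Let $\Theta=[0,1]^d$, and let $J(\theta)$ be the expected simulation output at $\theta$. For the upper bounds, the observations $(\theta_i,F_i)$, $1\le i\le n$, are independent and identically distributed, $\theta_i$ is uniform on $\Theta$, and
$$\mathbb E[F_i\mid\theta_i]=J(\theta_i),\qquad \mathbb E\big[e^{|F_i|/\sigma}\mid\theta_i\big]\le2. \tag{1}$$
Hence $|J|\le\sigma$ and $\mathbb E[|F_i|^k\mid\theta_i]\le k!\,\sigma^k$. Derivative error is measured by
$$\|D^{(r)}f\|_2=\max_{|\alpha|=r}\|D^\alpha f\|_{L_2(\Theta)}.$$
We write $A\lesssim B$ if $A\le CB$ for a constant $C$ that depends only on the fixed parameters of the model and the estimator.

### 2.1. Compositional Models

The Hölder norm $\|g\|_{\mathcal C^\beta}$ is the sum of the supremum norms of the derivatives through order $k=\lceil\beta\rceil-1$ and the $(\beta-k)$-Hölder seminorms of those of order $k$.

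Fix a finite directed acyclic graph. Its vertices are $d$ *inputs*, which have no parents, and some *nodes*, each with at least one parent. One node is the output, and every other node has a directed path to it. The inputs carry the coordinates of $\theta$. Node $v$ carries the value $g_v(y_v(\theta))$, where $y_v(\theta)$ is the vector of values of its parents.

Given exponents $\beta_v>1$ and a radius $K\ge1$, let $\mathcal G$ be the set of output functions obtained when $\|g_v\|_{\mathcal C^{\beta_v}}\le K$ for all $v$. Each $g_v$ is defined on a whole Euclidean space.

Let $t_v$ be the largest number of vertex-disjoint directed paths from the inputs to the parents of $v$. This is the number of parents unless there is a bottleneck upstream. By Menger's theorem, some set of $t_v$ vertices meets every such path. For distinct nodes, write $u\prec v$ if a directed path leads from $u$ to $v$. Put
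$$b=\min_v\beta_v,\qquad p=\max_v\frac{t_v}{\beta_v},\qquad t_v^*=\max\Big\{t_v,\ \max_{u\prec v}\frac{t_u}{\beta_u}\Big\}.$$
Since $\prec$ is transitive and $\beta_u>1$,
$$t_u^*/\beta_u\le t_v^*\quad\text{whenever }u\prec v. \tag{2}$$
For an integer $1\le r<b$, define
$$\gamma_v=\frac{\beta_v-r}{2\beta_v+t_v^*},\qquad \gamma=\min_v\gamma_v. \tag{3}$$

The following lemma supplies simple members of $\mathcal G$.

**Lemma 1.** *Fix $R>0$ and a node $u$. There are $t_u$ coordinates $x=(x_1,\dots,x_{t_u})$ of $\theta$ and a constant $c_0>0$ such that the following holds for $0<c\le c_0$. If $\|\varphi\|_{\mathcal C^{\beta_u}}\le R$, then $c\,\varphi(x)\in\mathcal G$. If also $u\prec v$ and $\chi:\mathbb R\to\mathbb R$ satisfies $\|\chi\|_{\mathcal C^{\beta_v}}\le R$, then $c\,\chi(\varphi(x))\in\mathcal G$.*

*Proof.* Choose $t_u$ disjoint paths from the inputs to the parents of $u$. Choose also a path from $u$ to the output, passing through $v$ in the second case. By acyclicity it avoids the earlier paths.

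Place $\varphi$ at $u$ and, in the second case, $\chi$ at $v$. Let every other node on the paths apply to its predecessor a smooth compactly supported function equal to the identity on $[-R-1,R+1]$. Set the remaining nodes to zero. All Hölder norms are now bounded by a constant.

Finally, in topological order, multiply each node function by a small constant and undo this factor in the arguments of its children. This brings every norm below $K$ and multiplies the output by a constant. ∎

### 2.2. Limitations of Surface-to-Derivative Transfer

The optimal surface rate over $\mathcal G$ is $n^{-1/(2+p)}$, up to logarithmic factors. Schmidt-Hieber (2020) proves this for layered models, and Remark 2 below covers every graph. The members of $\mathcal G$ have global smoothness $b$, so the transfer principle gives the derivative exponent
$$\gamma_{\rm T}=\frac{1-r/b}{2+p}.$$

**Proposition 1.** *Let $1\le r<b$.*

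*(i) There are $f,f'\in\mathcal G$ with $\|f-f'\|_2\lesssim n^{-1/(2+p)}$ and $\|D^{(r)}(f-f')\|_2\gtrsim n^{-\gamma_{\rm T}}$.*

*(ii) We have $\gamma\ge\gamma_{\rm T}$, with equality if and only if some node has both $\beta_v=b$ and $t_v/\beta_v=p$.*

*Proof.* For (i), apply Lemma 1 at a node of smoothness $b$. Take $f'=0$ and $f=c\rho^b\sin(x_1/\rho)$, where $\rho^b=n^{-1/(2+p)}$.

For (ii), write $\gamma_v=(1-r/\beta_v)/(2+t_v^*/\beta_v)$. The numerator is at least $1-r/b$, with equality exactly when $\beta_v=b$. Since $t_u/(\beta_u\beta_v)<p$ for all $u$, the denominator is at most $2+p$, with equality exactly when $t_v/\beta_v=p$. ∎

By part (i), surface accuracy and membership in $\mathcal G$ cannot together guarantee an exponent above $\gamma_{\rm T}$. A fit may place its whole error at a high frequency, where differentiation amplifies it. We therefore control each frequency band separately.

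## 3. Scale-by-Scale Learn-Then-Differentiate Estimation

### 3.1. The Estimator

Fix an integer $m\ge2$ and a sufficiently regular boundary-corrected tensor wavelet basis of $L_2(\Theta)$. Let $W_0$ be the projection onto the coarsest space, and let $W_1,W_2,\dots$ be the projections onto the successive detail spaces. These projections are orthogonal and sum to the identity. For $|\alpha|\le m$ they satisfy
$$\|W_jf\|_\infty\le C_W\|f\|_\infty,\qquad \|D^\alpha W_jf\|_2\lesssim2^{j|\alpha|}\|W_jf\|_2,\qquad \|W_jf\|_2\lesssim2^{-jm}\|f\|_{C^m(\Theta)} \tag{4}$$
(Cohen et al. 1993; Giné and Nickl 2016, Chapter 4).

A *library* is a family of functions described by finite nonempty lists of integers, each list describing at most one function. A list $(k_1,\dots,k_N)$ has length
$$\sum_{i=1}^N\big\{2+2\log(1+|k_i|)\big\},$$
and $\ell(f)$ is the least length of a description of $f$. Since $\sum_{k\in\mathbb Z}e^{-2}(1+|k|)^{-2}<1/2$, we have $\sum_fe^{-\ell(f)}\le1$.

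Let $\mathcal L$ consist of the zero function and the library members with $\|f\|_\infty\le\sigma+1$. Set $\ell_j(0)=0$, and $\ell_j(f)=\ell(f)+2mj$ for $f\ne0$. With $\lambda=16\sigma^2+4C_W\sigma(\sigma+1)$, define
$$\widehat f_j\in\arg\min_{f\in\mathcal L}\Big\{\|W_jf\|_2^2-\frac2n\sum_{i=1}^nF_i\,(W_jf)(\theta_i)+\frac{\lambda\,\ell_j(f)}n\Big\},\qquad \widehat J_n=\sum_{j\ge0}W_j\widehat f_j. \tag{5}$$
Ties are broken by a fixed enumeration. In words, $\widehat f_j$ is a penalized least-squares fit to the empirical wavelet coefficients of level $j$.

For given data, the first two terms of the criterion are bounded uniformly in $f$ and $j$. Only finitely many lists have length below a given bound. Hence the minimum is attained, and $\widehat f_j=0$ for all large $j$. The LTD estimator is $D^{(r)}\widehat J_n$.

### 3.2. A General Convergence Principle

The difficulty of fitting band $j$ is measured by
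$$R_j=\inf_{f\in\mathcal L}\Big\{\|W_j(f-J)\|_2+\sqrt{\ell_j(f)/n}\Big\}.$$

**Theorem 1.** *Under (1) and the uniform design, for every library and every integer $0\le r\le m$,*
$$\big(\mathbb E\|D^{(r)}(\widehat J_n-J)\|_2^2\big)^{1/2}\lesssim\sum_{j\ge0}2^{jr}R_j+n^{-1/2}.$$

*Proof.* Fix $j$ and $f^*\in\mathcal L$. For $f\in\mathcal L$, put $\Delta_f=W_j(f-f^*)$ and
$$Z_f=\frac2n\sum_iF_i\Delta_f(\theta_i)-2\langle J,\Delta_f\rangle.$$
We have $\|\Delta_f\|_\infty\le H:=2C_W(\sigma+1)$. Therefore
$$\mathbb E|F_i\Delta_f(\theta_i)|^k\le k!\,\sigma^kH^{k-2}\|\Delta_f\|_2^2,\qquad k\ge2.$$
By Bernstein's inequality (Boucheron et al. 2013, Theorem 2.10), with probability at least $1-e^{-y}$,
$$Z_f\le4\sigma\|\Delta_f\|_2\sqrt{y/n}+2\sigma Hy/n\le\tfrac14\|\Delta_f\|_2^2+\lambda y/n.$$
Apply this to every $f\ne f^*$ with $y=z+\ell_j(f)+\ell_j(f^*)$, where $z\ge0$. At least one of $f$ and $f^*$ is nonzero, so the total failure probability is at most $2e^{-z-2mj}$.

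Write $E(f)=\|W_j(f-J)\|_2^2$. The definition of $\widehat f_j$ gives
$$E(\widehat f_j)\le E(f^*)+Z_{\widehat f_j}+\lambda\{\ell_j(f^*)-\ell_j(\widehat f_j)\}/n.$$
Also $\|\Delta_f\|_2^2\le2E(f)+2E(f^*)$. Outside the failure event it follows that
$$E(\widehat f_j)\le3E(f^*)+4\lambda\ell_j(f^*)/n+2\lambda z/n.$$
Integrating the tail bound over $z$ and optimizing over $f^*$ yields
$$\{\mathbb E\,E(\widehat f_j)\}^{1/2}\lesssim R_j+e^{-mj}n^{-1/2}.$$

Finally, $\widehat J_n-J=\sum_jW_j(\widehat f_j-J)$. The second bound in (4) and Minkowski's inequality give the result, because $\sum_j2^{jr}e^{-mj}<\infty$. ∎

**Remark 1.** Description-length penalties go back to Barron and Cover (1991), and penalized projection criteria are developed by Barron et al. (1999). Donoho (1995) and Johnstone and Paul (2014) treat inverse problems level by level. Theorem 1 combines these ideas, with bands of nonlinear models in place of sparse coefficient vectors. The main work lies in bounding $R_j$ for a composition, since composing functions mixes their frequencies.

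## 4. Statistical Efficiency for Compositional Models

### 4.1. The Minimax Rate

Let $B$ be the tensor-product cardinal B-spline of degree $m+2$, in the appropriate number of variables. It is compactly supported and of class $C^{m+1}$. Throughout, $\mu$ ranges over $\{1,2,4,\dots\}$.

A *spline network* is a composition, along any graph, of finite sums $\sum_\mu\sum_kc_{\mu k}B(\mu\,\cdot-k)$ with integer shifts $k$ and dyadic rational coefficients. Its description first lists the graph and the number of scales at each node. For each node and scale it then lists:

- the number of terms;
- the exponent of a common power-of-two denominator;
- for each term, its numerator and the difference between its shift and the preceding shift, starting from zero.

**Theorem 2.** *Fix a class $\mathcal G$ and an integer $1\le r<b$, and let $\gamma$ be given by (3).*

*(i) Let $\widehat J_n$ be the estimator (5) with the library of all spline networks, and suppose $m>\max_v\beta_v$. Under (1) and the uniform design, uniformly over $J\in\mathcal G$,*
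$$\mathbb E\|D^{(r)}\widehat J_n-D^{(r)}J\|_2^2\lesssim n^{-2\gamma}.$$

*(ii) Suppose $F_i=J(\theta_i)+\xi_i$ with independent standard normal errors. Allow each $\theta_i$ to depend on earlier observations and on independent randomization. Then every estimator $\widehat D$ satisfies*
$$\sup_{J\in\mathcal G}\mathbb E\|\widehat D-D^{(r)}J\|_2^2\gtrsim n^{-2\gamma}.$$

Gaussian noise satisfies (1) for a suitable $\sigma$, so the two bounds match. The surrogate in (i) uses $m$ and $\sigma$, but not the graph, the exponents, $K$ or $r$.

Sections 4.2–4.4 prove (i), and Section 4.5 proves (ii). Since $\gamma\le(b-r)/(2b+1)$, we can fix $b_0\in(r,b)$ such that
$$\frac{2b_0}{b_0-r}<\frac1\gamma. \tag{6}$$

### 4.2. Products and Compositions at a Fixed Scale

For $0<h\le1$, we measure the part of $f$ that varies on scales finer than $h$ by the $K$-functional
$$[f]_h=\inf_{\bar f\in C^m(\Theta)}\big\{\|f-\bar f\|_\infty+h^m\|\bar f\|_{C^m(\Theta)}\big\}.$$
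This is a norm, and $[f]_h\le\|f\|_\infty$. By (4),
$$\|W_jf\|_2\lesssim[f]_{2^{-j}}. \tag{7}$$
The next lemma adapts the product and composition estimates of Moser (1966).

**Lemma 2.** *(i) For continuous $f_1$ and $f_2$,*
$$[f_1f_2]_h\lesssim\|f_1\|_\infty[f_2]_h+\|f_2\|_\infty[f_1]_h.$$

*(ii) Let $y$ be a vector function with $\|y\|_{\mathcal C^{b_0}([-1,2]^d)}\lesssim1$. Let $\varphi\in C^m$ satisfy $\|D^\alpha\varphi\|_\infty\lesssim\mu^{|\alpha|}$ for $|\alpha|\le m$. Then*
$$[\varphi\circ y]_h\lesssim\Lambda(\mu):=\min\{1,\ (\mu h)^m+\mu h^{b_0}\}.$$

*Proof.* (i) Choose $\bar f_i$ attaining the infimum within a factor of two. Then $\|\bar f_i\|_\infty\le3\|f_i\|_\infty$. Leibniz's rule and the interpolation inequality $\|f\|_{C^k}\lesssim\|f\|_\infty^{1-k/m}\|f\|_{C^m}^{k/m}$ give
$$\|\bar f_1\bar f_2\|_{C^m}\lesssim\|\bar f_1\|_\infty\|\bar f_2\|_{C^m}+\|\bar f_2\|_\infty\|\bar f_1\|_{C^m}.$$
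Combine this with $f_1f_2-\bar f_1\bar f_2=(f_1-\bar f_1)f_2+\bar f_1(f_2-\bar f_2)$.

(ii) The bound $[\varphi\circ y]_h\lesssim1$ is immediate, so assume $\mu h\le1$. Convolve $y$ at scale $h$ with a smooth kernel supported in $[-1,1]^d$ that has unit mass and vanishing moments of orders $1$ through $m$. The result $\bar y$ satisfies
$$\|y-\bar y\|_\infty\lesssim h^{b_0},\qquad \|D^{(k)}\bar y\|_\infty\lesssim1+h^{b_0-k}\quad(1\le k\le m).$$
Thus $\|\varphi\circ y-\varphi\circ\bar y\|_\infty\lesssim\mu h^{b_0}$. By the chain rule, $h^m\|D^{(m)}(\varphi\circ\bar y)\|_\infty$ is at most a constant times a finite sum of products
$$\prod_{i=1}^q(\mu h^{k_i}+\mu h^{b_0}),\qquad k_i\ge1,\quad k_1+\dots+k_q=m.$$
Expand each product. Every factor $\mu h^{k_i}$ or $\mu h^{b_0}$ is at most one. A term containing $\mu h^{b_0}$ is therefore at most $\mu h^{b_0}$, and the remaining term is $\mu^qh^m\le(\mu h)^m$. The inequality $\|f\|_{C^m}\lesssim\|f\|_\infty+\|D^{(m)}f\|_\infty$ finishes the proof. ∎

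Compositions of $\mathcal C^{b_0}$ maps are $\mathcal C^{b_0}$, because $b_0>1$. Take $y=J$, $\mu=1$, and $\varphi$ equal to the identity on $[-K,K]$. This gives
$$[J]_h\lesssim h^{b_0}\qquad\text{for }J\in\mathcal G. \tag{8}$$

### 4.3. Approximating One Scale of a Composition

Given a scale $h$ and an accuracy $a$, call a node $v$ *active* if $h^{\beta_v}>a$, and *inactive* otherwise. An inactive node has negligible detail of its own at scale $h$. It still affects that scale in two ways: its arguments may be rough, and its value may shift the phase of an oscillation downstream. The next proposition bounds the cost of both effects.

**Proposition 2.** *For every $J\in\mathcal G$ and $M\ge1$, there is a spline network $f_M$ with $\ell(f_M)\lesssim M$ and $\|f_M-J\|_\infty\lesssim M^{-1/p}$. For any $h,a\in(0,1]$, it satisfies $[f_M-J]_h\lesssim a$ provided that*
$$M\ge a^{-t_v^*/\beta_v}\quad\text{for every active }v, \tag{A}$$
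$$M\ge(h^{b_0}/a)^{t_v^*/(\beta_v-1)}\quad\text{for every inactive }v, \tag{B}$$
$$M\ge(h^{\beta_v-1}/a)^{t_u^*/\beta_u}\quad\text{whenever $u\prec v$, $u$ is inactive and $v$ is active}. \tag{C}$$

*Proof.* **Step 1: expand and prune.** Each node has a uniformly convergent expansion
$$g_v=\sum_\mu\sum_kc_{\mu k}B(\mu\,\cdot-k),\qquad|c_{\mu k}|\lesssim\mu^{-\beta_v}. \tag{9}$$
It is obtained by telescoping spline quasi-interpolants on dyadic grids (DeVore and Popov 1988). We use repeatedly that a sum at one scale $\mu$, with coefficients bounded by $A$, has derivatives of order $k\le m+1$ bounded by $CA\mu^k$.

The vector $y_v$ is a Lipschitz function of the values at $t_v$ separating vertices. Its range therefore lies in a Lipschitz image of $[-K,K]^{t_v}$. Delete from (9) every spline whose support misses this image. By induction in topological order, no node value changes on $\Theta$. We keep the notation $g_v$ for the pruned series.

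Now traverse a grid of mesh of order $1/\mu$ in $[-K,K]^{t_v}$, moving between adjacent points. At each point, list the boundedly many shifts $k$ near $\mu$ times its image. This lists all surviving shifts in a sequence of $O(\mu^{t_v})$ terms. The first term is $O(\mu)$ and successive differences are bounded. Repeated or deleted shifts receive coefficient zero.

**Step 2: truncate and round.** Let $\nu_v$ be the least power of two that is at least $M^{1/t_v^*}$. By (2),
$$\nu_u^{-\beta_u}\lesssim\nu_v^{-1}\quad\text{for }u\prec v. \tag{10}$$
Also $1+\log\nu_v\lesssim\nu_u$ for all $u,v$, since each $\nu$ is comparable to a positive power of $M$.

Form $\widetilde g_v$ by dropping the scales $\mu>\nu_v$. At each remaining scale, round the coefficients toward zero to multiples of the largest power of two not exceeding $\nu_v^{-\beta_v}\mu/\nu_v$. The numerators are $O((\nu_v/\mu)^{\beta_v+1})$. The description of the node thus has length at most a constant times
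$$\sum_{\mu\le\nu_v}\big\{\mu^{t_v}\big(1+\log(\nu_v/\mu)\big)+\log(2\nu_v)\big\}\lesssim\nu_v^{t_v}\lesssim M.$$
Let $f_M$ be the composition of the $\widetilde g_v$.

The error $e_v=\widetilde g_v-g_v$ has coefficients $O(\nu_v^{-\beta_v}\mu/\nu_v)$ for $\mu\le\nu_v$, and $O(\mu^{-\beta_v})$ for $\mu>\nu_v$. In particular, $\|e_v\|_\infty\lesssim\nu_v^{-\beta_v}$.

**Step 3: replace the nodes from the output backward.** We pass from $J$ to $f_M$ one node at a time, in reverse topological order. When $u$ is replaced, every node downstream of it has already been truncated.

Place $g_u+\tau e_u$ at node $u$ and differentiate in $\tau$. The change in the output is
$$T_u=\int_0^1A_\tau\cdot(e_u\circ y_u)\,d\tau.$$
Here $A_\tau=1$ if $u$ is the output. Otherwise $A_\tau$ is a sum, over the paths from $u$ to the output, of products of factors $(\partial_i\widetilde g_v)\circ y_v^\tau$ with $u\prec v$. The vector $y_v^\tau$ is the argument of $v$ in the intermediate composition.

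Every node of every intermediate composition satisfies the coefficient bound in (9). Summing over scales shows that it is bounded in $\mathcal C^{b_0}$. Consequently all the factors are bounded, and Lemma 2(ii) applies to $y_u$ and to each $y_v^\tau$.

First, $\|T_u\|_\infty\lesssim\nu_u^{-\beta_u}$. Since $t_u^*/\beta_u\le p$, summing over $u$ gives $\|f_M-J\|_\infty\lesssim M^{-1/p}$.

Second, apply Lemma 2(ii) at each scale and then Lemma 2(i) to the products. Because $\Lambda$ is nondecreasing, the scales $\mu\le\nu_u$ of $e_u$ contribute $O(\nu_u^{-\beta_u}\Lambda(\nu_u))$ in total. We obtain
$$[T_u]_h\lesssim\sum_{\mu\ge\nu_u}\mu^{-\beta_u}\Lambda(\mu)+\nu_u^{-\beta_u}\sum_{v:\,u\prec v}S_v,\qquad S_v=\sum_{\mu\le\nu_v}\mu^{1-\beta_v}\Lambda(\mu). \tag{11}$$

**Step 4: bound each change by $Ca$.** If $u$ is active, (A) gives $[T_u]_h\le\|T_u\|_\infty\lesssim\nu_u^{-\beta_u}\le a$.

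Let $u$ be inactive. For every inactive node $w$, the definition and (B) give
$$h^{\beta_w}+\nu_w^{1-\beta_w}h^{b_0}\le2a. \tag{12}$$
For $0<s<m$, summing two geometric series gives
$$\sum_\mu\mu^{-s}\min\{1,(\mu h)^m\}\lesssim h^s. \tag{13}$$
The first sum in (11) is therefore $O(h^{\beta_u}+\nu_u^{1-\beta_u}h^{b_0})$, which is $O(a)$ by (12).

For the remaining terms, note that
$$\sum_{\mu\le\nu}\mu^{2-\beta_v}\lesssim\begin{cases}\nu^{2-\beta_v},&\beta_v<2,\\ 1+\log\nu,&\beta_v\ge2.\end{cases}$$

Suppose $v$ is inactive. Using $\mu\le\nu_v$ and (13) with $s=\beta_v$, we get
$$S_v\lesssim\nu_vh^{\beta_v}+h^{b_0}\big(\nu_v^{2-\beta_v}+\nu_u\big).$$
By (10) and (12),
$$\nu_u^{-\beta_u}S_v\lesssim h^{\beta_v}+\nu_v^{1-\beta_v}h^{b_0}+\nu_u^{1-\beta_u}h^{b_0}\lesssim a.$$

Suppose $v$ is active. Use (13) with $s=\beta_v-1$, and note that the term $\mu h^{b_0}$ in $\Lambda$ is needed only for $\mu\le1/h$. Since $b_0>1$,
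$$S_v\lesssim h^{\beta_v-1}+h^{b_0}\big(h^{\beta_v-2}+\nu_u\big)\lesssim h^{\beta_v-1}+\nu_uh^{b_0}.$$
Condition (C) gives $\nu_u^{-\beta_u}h^{\beta_v-1}\le a$, and (12) gives $\nu_u^{1-\beta_u}h^{b_0}\le2a$. Hence $\nu_u^{-\beta_u}S_v\lesssim a$ in this case too.

Thus $[T_u]_h\lesssim a$ for every $u$. Summing over the nodes completes the proof. ∎

### 4.4. Attaining the Rate

*Proof of Theorem 2(i).* Fix $\delta\in(0,1]$ and $j\ge0$, and set
$$h=2^{-j},\qquad a=\delta h^r,\qquad h_v=\delta^{1/(\beta_v-r)},\qquad h_0=\delta^{1/(b_0-r)}.$$
Node $v$ is active exactly when $h>h_v$. Let $\mathcal H$ consist of $h_0$ and the $h_v$. For a small constant $c>0$, put
$$w_j(\delta)=\sum_{h'\in\mathcal H,\ h'<h}(h'/h)^c.$$
We claim that some $f\in\mathcal L$ satisfies
$$\|W_j(f-J)\|_2\lesssim a,\qquad \ell_j(f)/a^2\lesssim\delta^{-1/\gamma}w_j(\delta). \tag{14}$$

If $h\le h_0$, then $h^{b_0}\le a$, and $f=0$ works by (7) and (8).

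Let $h>h_0$. Take $f=f_M$, where $M$ is a constant $M_0$ plus the sum of the applicable right-hand sides in (A)–(C). Choose $M_0$ so that $\|f_M-J\|_\infty\le1/2$. Then $f_M\in\mathcal L$, and Proposition 2 with (7) gives the first bound in (14).

For the second bound, divide each right-hand side by $a^2$. With $\delta$ fixed, each quotient is a constant multiple of a power of $h$ on the interval where the condition applies. Its endpoint values follow from (2) and from the identity $a=h_v^{\beta_v}$ at $h=h_v$.

| Condition | Interval | Left endpoint | Right endpoint |
|---|---|---|---|
| (A) | $(h_v,1]$ | $\delta^{-1/\gamma_v}$ | $\delta^{-1/\gamma_v}\,h_v^{\,r(2+t_v^*/\beta_v)}$ |
| (B) | $(h_0,h_v]$ | $\delta^{-2b_0/(b_0-r)}$ | $\delta^{-1/\gamma_v}\,h_v^{\,(b_0-1)t_v^*/(\beta_v-1)}$ |
| (C) | $(h_v,h_u]$ | at most $\delta^{-1/\gamma_v}$ | $\delta^{-1/\gamma_u}\,h_u^{\,(\beta_v-1)t_u^*/\beta_u}$ |

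By (3) and (6), every left value is at most $\delta^{-1/\gamma}$. Every right value is at most $\delta^{-1/\gamma+c_1}$ for a constant $c_1>0$. Each interval has logarithmic length at most $\log(1/\delta)/(b_0-r)$. The logarithm of each quotient is affine in $\log h$, so on an interval with left endpoint $h'$ the quotient is at most
$$\delta^{-1/\gamma}(h'/h)^{c_1(b_0-r)}.$$

The terms $M_0$ and $2mj$ contribute at most a constant times
$$\frac{1+j}{a^2}\lesssim\log(e/\delta)\,\delta^{-2b_0/(b_0-r)}(h_0/h)^{2r}\lesssim\delta^{-1/\gamma}(h_0/h)^{2r},$$
again by (6). This proves (14) with $c=\min\{c_1(b_0-r),2r\}$.

It remains to sum over $j$. Apply (14) with $\delta_k=2^{-k}n^{-\gamma}$ for $k\ge0$:
$$2^{jr}R_j\lesssim\delta_k\Big(1+\sqrt{2^{k/\gamma}w_j(\delta_k)}\Big).$$
Since $w_j$ is bounded, the case $k=0$ shows that every term is at most $C\delta_0$. Each summand of $w_j(\delta_k)$ decays geometrically away from one scale. Hence only $O(1+k)$ levels have $w_j(\delta_k)>2^{-k/\gamma}$, and only $O(1+k)$ terms exceed $C\delta_k$. Therefore
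$$\sum_j2^{jr}R_j\lesssim\sum_{k\ge0}(1+k)\delta_k\lesssim n^{-\gamma}.$$
Since $\gamma<1/2$, Theorem 1 completes the proof. ∎

### 4.5. A Matching Lower Bound

*Proof of Theorem 2(ii).* We use Assouad's method for sequential designs, as in Arias-Castro et al. (2013). Let $\partial_1$ denote differentiation in the coordinate $x_1$ of Lemma 1. Suppose $\mathcal G$ contains
$$J_\tau=J_0+\sum_{k=1}^N\tau_k\omega_k\qquad\text{for all }\tau\in\{0,1\}^N,$$
where the $\omega_k$ have disjoint supports and
$$n\|\omega_k\|_\infty^2\le N,\qquad\|\partial_1^r\omega_k\|_2^2\ge\Delta^2/N. \tag{15}$$
We first show that the maximal risk is then at least $\Delta^2/16$.

Let $P_\tau$ be the law of the data, and let $\tau^k$ be $\tau$ with bit $k$ flipped. The chain rule for relative entropy gives
$$\sum_k{\rm KL}(P_\tau,P_{\tau^k})=\tfrac12\,\mathbb E_\tau\sum_{i,k}\omega_k(\theta_i)^2\le N/2.$$
By the Pinsker and Jensen inequalities, the total variation distance between $P_\tau$ and $P_{\tau^k}$ is at most $1/2$ on average over $k$. Under a uniform prior, every decoder therefore misses at least $N/4$ bits in expectation.

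Decode bit $k$ by choosing the candidate for $\partial_1^rJ$ that is nearer to the estimate on the support of $\omega_k$. Each missed bit costs at least $\Delta^2/(4N)$ in squared error, which gives the bound $\Delta^2/16$.

We now construct two such families. In each, $\psi$ is a smooth function with values in $[0,1]$, supported inside the unit cube and equal to one on the central cube of side $1/2$. The index $k$ ranges over the cells of a regular grid.

*A single node $v$.* Let $\rho=1/\lceil n^{1/(2\beta_v+t_v)}\rceil$ and $N=\rho^{-t_v}$. By Lemma 1, $\mathcal G$ contains
$$J_\tau=c\rho^{\beta_v}\sum_k\tau_k\psi(x/\rho-k).$$
For small $c$, (15) holds with
$$\Delta\asymp\rho^{\beta_v-r}\asymp n^{-(\beta_v-r)/(2\beta_v+t_v)}.$$

*A pair $u\prec v$.* Let $s=1/\lceil n^{1/(2\beta_u\beta_v+t_u)}\rceil$, $\rho=s^{\beta_u}$ and $N=s^{-t_u}$. Take
$$\varphi_\tau(x)=x_1+\pi\rho\sum_k\tau_k\psi(x/s-k),\qquad\chi(y)=\rho^{\beta_v}\sin(y/\rho),$$
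with the term $x_1$ cut off smoothly outside $[0,1]$. These functions have bounded norms in $\mathcal C^{\beta_u}$ and $\mathcal C^{\beta_v}$, respectively. By Lemma 1, $\mathcal G$ contains
$$J_\tau=c\rho^{\beta_v}\sin\Big(x_1/\rho+\pi\sum_k\tau_k\psi(x/s-k)\Big).$$
The bumps have disjoint supports, so this family has the required form. We have $\|\omega_k\|_\infty\le2c\rho^{\beta_v}$ and $n\rho^{2\beta_v}\le N$.

On the central part of cell $k$, the bit reverses the sign of the wave, so $\omega_k=-2c\rho^{\beta_v}\sin(x_1/\rho)$ there. Since $\rho\le s$, it follows that $\|\partial_1^r\omega_k\|_2^2\gtrsim\rho^{2(\beta_v-r)}/N$. For small $c$, (15) holds with
$$\Delta\asymp\rho^{\beta_v-r}\asymp n^{-(\beta_v-r)/(2\beta_v+t_u/\beta_u)}.$$

The largest of these bounds, over all nodes and pairs, is of order $n^{-\gamma}$. ∎

**Remark 2.** The same surrogate also fits the surface nearly optimally. In Theorem 1 with $r=0$, use $f_M$ with $M\asymp n^{p/(2+p)}$ for $j\le\log_2n$, and the zero function beyond. By (7) and (8), the root mean squared surface error is $O(n^{-1/(2+p)}\log n)$. The single-node family with $r=0$ gives a lower bound of order $n^{-1/(2+p)}$.

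**Remark 3.** The closest precedent for the term $t_u/\beta_u$ is Juditsky et al. (2009). For sup-norm estimation of the values of a two-layer composition, they found a rate in which an inner dimension is divided by the inner smoothness. That effect is absent from the $L_2$ surface rate. Theorem 2 shows that a related effect appears in $L_2$ once derivatives are sought, and that pairs of nodes account for it in every graph.

### 4.6. ReLU Networks

Theorem 1 places no smoothness requirement on the library, so ordinary ReLU networks can be used even for higher derivatives. Describe a network with dyadic rational weights by its layer sizes, the exponent of a common denominator, and the positions and numerators of its nonzero weights and biases.

**Corollary 1.** *Under the assumptions of Theorem 2(i), the estimator (5) with this library of ReLU networks satisfies, uniformly over $J\in\mathcal G$,*
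$$\mathbb E\|D^{(r)}\widehat J_n-D^{(r)}J\|_2^2=O\big((n^{-1}\log^3n)^{2\gamma}\big).$$

*Proof.* Consider the network $f_M$ used in (14) when $h>h_0$, and put $L=\log(e/\delta)$. It contains $O(M)$ splines with bounded coefficients. The numbers $M$ and $1/a$, and all scales and shifts, are at most $e^{CL}$.

By Suzuki (2019, Lemma 1), $B$ can be approximated uniformly on the whole space within $\eta$ by a ReLU network of bounded width, bounded weights and depth $O(\log(e/\eta))$. Substitute such a network for each spline, with $\eta$ a small multiple of $a/M$. The nodes $\widetilde g_v$ are uniformly Lipschitz, so the output changes by at most $a/4$.

The resulting network has depth $O(L)$ and $O(ML)$ nonzero weights. Its width and its weights are at most $e^{CL}$. Each layer thus amplifies a perturbation by at most $e^{CL}$. Rounding the weights to $O(L^2)$ binary places changes the output on $\Theta$ by at most $a/4$ more.

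The rounded network belongs to $\mathcal L$ and has description length $O(ML^3)$. Hence (14) holds with an extra factor $L^3$ in its second bound. For large $n$, repeat the summation in Section 4.4 with $\delta_k=2^{-k}(n^{-1}\log^3n)^\gamma$. The factor $2^{k/\gamma}$ becomes $O(2^{k/\gamma}(1+k)^3)$, and the number of exceptional levels is still $O(1+k)$. ∎

## 5. Examples

Consider a smooth function $\varphi$ of $d$ variables and rougher univariate functions $\chi,\chi_1,\dots,\chi_d$, arranged in two orders:
$$\text{(I)}\quad J=\chi\big(\varphi(x_1,\dots,x_d)\big),\qquad\text{(II)}\quad J=\varphi\big(\chi_1(x_1),\dots,\chi_d(x_d)\big).$$
Model (I) could describe an aggregate load passed through a congestion curve. Model (II) could describe individual response curves combined by a smooth system. The table lists error exponents, so a larger entry means faster convergence.

| $r$ | $d$ | $\beta_\varphi$ | $\beta_\chi$ | Surface, both models | Transfer $\gamma_{\rm T}$, both models | Minimax $\gamma$, (I) | Minimax $\gamma$, (II) |
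|---|---|---|---|---|---|---|---|
| 1 | 8 | 4 | 2 | $1/4$ | $1/8$ | $1/6$ | $3/16$ |
| 2 | 12 | 6 | 3 | $1/4$ | $1/12$ | $1/8$ | $1/7$ |

In the first row, the transfer bound asks for order $\varepsilon^{-8}$ runs to reach gradient error $\varepsilon$. The necessary and sufficient orders are $\varepsilon^{-6}$ in model (I) and $\varepsilon^{-16/3}$ in model (II).

If $\chi$ and $\varphi$ could be observed directly, their gradients would have exponents $1/5$ and $3/16$. Model (I) is harder than both. A faint oscillation in $\chi$ reveals little about $\varphi$, yet $\varphi$ sets the phase of that oscillation and hence the sign of its derivative.

## 6. Conclusion

For compositions whose nodes are smoother than the derivative sought, the minimax $L_2$ derivative rate is $n^{-\gamma}$. It depends on which nodes lie upstream of which, information that the surface rate does not contain. LTD attains this rate adaptively when the surrogate is fitted one scale at a time.

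The results are statistical. The search in (5) is exhaustive, and the constants depend on the graph and on $d$. Proposition 1 limits what surface accuracy can guarantee, but it does not decide whether a particular least-squares fit does better than its guarantee. That question and the sup-norm derivative rate remain open.
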